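# Adding a Spatial Treatment: Minimax Rates and the Price of Balance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Faridani and Leung (2026) estimate the effect of a lone spatial treatment at rate $V^{-\gamma/(2\gamma+d)}$, where $V$ is the volume of a $d$-dimensional region and spillovers decay with exponent $\gamma$. We ask how far this rate can be improved for the effect of adding one site to those chosen by a known random policy. We assume bounded outcomes, a cubic region, and a new site whose density is comparable to the uniform. Their rate is attainable for every policy. No design or estimator improves on it by more than a constant times one plus the standard deviation of the policy's local site counts. It is therefore minimax for finely stratified policies, even though independent placement of $V$ sites permits rate $V^{-1/2}$ when $\gamma>d/2$. Our lower bound is sharp up to constants for every policy of nested dyadic quotas with at most $V$ sites, provided $\gamma\neq d/2$. It is also sharp for grids perturbed by displacements of tail index $0<\alpha<\min\{d,2\}$, where the minimax rate is $V^{-1/2+\alpha/(4\gamma+2d)}+V^{-\gamma/d}$.

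**JEL Codes:** C14, C21, C93

**Keywords:** spatial treatments, experimental design, interference, minimax rates, point processes

## 1 Introduction

An agency with a rule for siting clinics, docking stations, or nature reserves may want to know what one more site would do for those nearby. When treatments interact, the answer depends on the rule. Such rules often spread sites evenly, for example by giving each district a quota. We show that this evenness can make the effect of the extra site harder to learn by a polynomial factor, even when the experimenter is free to ignore the rule.

Pollmann (2023) and Wang et al. (2023) study the effect of switching on a site while the others follow the experimental design. Faridani and Leung (2026), henceforth FL, call this effect contaminated. Because it changes with the design, they optimize the design for a different target, the effect of a site that stands alone. They attain the rate

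$$\varepsilon=V^{-\gamma/(2\gamma+d)}$$

and prove that linear estimators cannot do better.

We separate the *policy* that defines the effect from the *design* that generates the data. Every policy then has its own design problem, and FL's is that of the empty policy. We show that their problem is the hardest in this family, and we bound how much easier any other can be. For two large classes of policies we construct an estimator that attains the bound.

The table illustrates the results for $d=2$, $\gamma=2$, and policies that each place $V$ sites. The rates are minimax over all designs and all estimators.

| Policy | Root mean squared error |
|---|---|
| Independent uniform sites | $V^{-1/2}$ |
| Uniform sites within dyadic strata of area $A$ | $\min\{V^{-1/3},\,V^{-1/2}+A^{-1}\}$ |
| Grid, displacements of tail index $\alpha\in(0,2)$ | $V^{-1/2+\alpha/12}$ |
| Grid, displacements with bounded second moment | $V^{-1/3}$ |

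The rate depends on whether the policy's own fluctuations can hide an extra site. If they cannot, that site may trigger a weak response across a whole district, which is hard to tell apart from a district effect. This gives the lower bound. For the upper bound, we let sites placed by the policy stand in for the new one. Each stand-in leaves its own quota short by one. We correct the shortfall nearby with a weight, and we hide it at long range by passing it to successively larger districts.

Two ideas come from the theory of point processes. Holroyd and Soo (2013) and Ghosh and Peres (2017) use smoothed counts to detect a missing or extra point. Peres and Sly (2014, Theorem 3.1) hide a missing point in a heavy-tailed perturbed lattice by passing it through dyadic annuli. Those papers concern singularity and absolute continuity of laws. We use quantitative versions of their ideas to obtain estimation rates.

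Our estimand is a continuous counterpart of the expected average treatment effect of Sävje, Aronow and Hudgens (2021). They show that standard estimators can be unstable under paired randomization, when the design and the policy coincide. Leung (2022) and Faridani and Niehaus (2026) study optimal rates for global treatment effects. The latter paper and FL use outcomes that are constant on blocks to bound linear estimators, and we adapt that construction. Kandiros, Harshaw and Sävje (2026) and Karwa and Airoldi (2026) give lower bounds over all designs for network experiments. We know of no earlier minimax rates for contaminated spatial effects.

## 2 Setup

Sites lie in $\mathcal R=[0,2^L)^d$, which has volume $V=2^{Ld}$. A unit at $x\in\mathbb R^d$ has a nonrandom potential outcome $Y_x(S)$ for each finite $S\subset\mathcal R$. All functions are taken to be measurable. Write $B(x,u)$ for the closed Euclidean ball, and fix $\gamma>0$.

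**Assumption 1 (Spillovers).** If $S\cap B(x,u)=S'\cap B(x,u)$, then $|Y_x(S)-Y_x(S')|\le u^{-\gamma}$.

**Assumption 2 (Bounded Response).** $|Y_x(S)|\le1$ for all $x$ and $S$.

The first is FL's spillover condition with its constant normalized. The second replaces their integral bound on outcomes with a pointwise one. Let $\mathcal Y$ be the class of potential outcomes satisfying both.

### 2.1 Causal Estimand

Units are distributed according to a known measure $\eta$. Fix an interval $\Delta\subseteq[0,\bar\Delta]$ with $0<\bar\Delta<\infty$. For each $s\in\mathcal R$, suppose the ring $\{x:\|x-s\|\in\Delta\}$ has positive, finite $\eta$-measure. Let $\mu(s,S)$ be the $\eta$-average of $Y_x(S)$ over this ring. Then $|\mu|\le1$, and

$$|\mu(s,S)-\mu(s,S')|\le Cu^{-\gamma}\quad\text{if } S\cap B(s,u)=S'\cap B(s,u).\tag{1}$$

For $u\ge2\bar\Delta$ this follows from Assumption 1 at radius $u/2$. For smaller $u$ it follows from Assumption 2.

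A *policy* is a random finite set $\Pi\subset\mathcal R$ with known law. The new site $X$ is independent of $\Pi$. Its distribution $F$ has known density $f/V$ on $\mathcal R$, where $0<\underline f\le f\le\bar f<\infty$. The estimand is

$$\theta_\Pi=\mathbf E\big[\mu(X,\Pi\cup\{X\})-\mu(X,\Pi)\big].$$

For $\Pi=\varnothing$, this is FL's uncontaminated effect.

A *design* is any law for a finite set $\mathbf S\subset\mathcal R$ and auxiliary random variables $U$. An *estimator* is any function of $\mathbf S$, $U$, and $(Y_x(\mathbf S))_{x\in\mathbb R^d}$. Both may be chosen knowing $\gamma$ and the policy. Define

$$\operatorname{Risk}(\Pi)=\inf_{\text{design},\,\hat\theta}\ \sup_{Y\in\mathcal Y}\ \mathbf E\big[(\hat\theta-\theta_\Pi)^2\big]^{1/2}.$$

Unless noted otherwise, the positive constants $c,C$ and those implicit in $\asymp$ depend only on $d,\gamma,\bar\Delta,\underline f,\bar f$. All results hold once $L$ exceeds such a constant.

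### 2.2 Policies

For $0\le k\le L$, let $\mathcal D_k$ be the partition of $\mathcal R$ into $m_k=V2^{-kd}$ half-open cubes of side $2^k$. Let $Q_k(x)$ be the cube containing $x$. For $Q\in\mathcal D_k$, let $Q^\circ$ be the concentric cube with half the side. Let $Q^+$ be the union of the cubes of $\mathcal D_k$ whose closures meet that of $Q$.

A *quota policy* is given by nonnegative integers $n_0,\dots,n_L$. Every district $J\in\mathcal D_\ell$ places $n_\ell$ sites uniformly in $J$, and all sites are independent. We call $\ell$ the *tier* of these sites. A single tier gives stratified placement, and the top tier alone gives independent placement. Several tiers describe, for example, overlapping municipal, regional, and national programs. Set

$$v_k=\sum_{\ell>k}n_\ell\,2^{(k-\ell)d}.$$

This is the expected number of sites that a cube of $\mathcal D_k$ receives from higher tiers. In particular, $v_L=0$.

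A *perturbed grid* places one site $Z_z\in\mathcal R$ for each $z\in\mathbb Z^d\cap\mathcal R$, independently. It has *tail index* $\alpha$ if, for a constant $K$, each $Z_z$ has a density $p_z$ satisfying

$$K^{-1}\le p_z(y)\,(1+\|y-z\|)^{d+\alpha}\le K\qquad\text{for all }y\in\mathcal R.\tag{2}$$

### 2.3 Designs and Estimators

Let $j=\lceil dL/(2\gamma+d)\rceil$, $r=2^j$, and $m=m_j$. The length $r$ has the order of FL's optimal separation radius, and

$$r^{-\gamma}\asymp m^{-1/2}\asymp\varepsilon,\qquad mr^{-2\gamma}\le1.$$

**Patch design.** This design applies FL's Matérn thinning to whole patches of the policy. For each $Q\in\mathcal D_j$, independently draw a uniform mark, a copy $\Pi_Q$ of $\Pi$, a point $X_Q\sim F(\cdot\mid Q)$, and $D_Q\sim\mathrm{Ber}(1/2)$. Let $S_Q=\Pi_Q\cup\{X_Q\}$ if $D_Q=1$, and let $S_Q=\Pi_Q$ otherwise.

Keep $Q$ if its mark is the smallest among all $Q'\in\mathcal D_j$ with $Q'^+\cap Q^+\neq\varnothing$. Let $K_Q$ indicate this event, whose probability is $\pi_Q\ge5^{-d}$. Set

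$$\mathbf S=\bigcup_{Q:K_Q=1}(S_Q\cap Q^+),\qquad \hat\theta=\sum_{Q\in\mathcal D_j}F(Q)\frac{K_Q}{\pi_Q}(4D_Q-2)\,\mu(X_Q,\mathbf S).\tag{3}$$

**Probe estimator.** For a quota policy, one can instead run the policy itself, so that $\mathbf S=\Pi$. Call a site a *probe* if its tier belongs to

$$\mathcal L=\{\ell>j:\ n_\ell\ge\gamma+1\}.$$

Suppose probe $Z_i$ belongs to the quota of $J\in\mathcal D_\ell$, and consider the other $n_\ell-1$ sites in that quota. Let $M_i$ count those outside $B(Z_i,r/2)$, and let $\rho_i$ be the distance from $Z_i$ to the farthest of the $n_\ell-1$. Define

$$w_i=\frac{n_\ell}{M_i+1}\cdot\frac{\operatorname{Vol}\big(J\setminus B(Z_i,\min\{\rho_i,r/2\})\big)}{\operatorname{Vol}(J)}.\tag{4}$$

If there are $P>0$ probes, set

$$\tilde\theta=\frac1P\sum_{\text{probes }i}w_i\,f(Z_i)\,\mu(Z_i,\Pi)-\int\mu(x,\Pi)\,\mathrm dF(x).\tag{5}$$

## 3 Asymptotic Theory

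### 3.1 A Rate for Every Policy

**Theorem 1.** *For every policy and every $Y\in\mathcal Y$, the design and estimator (3) have root mean squared error at most $C\varepsilon$.*

No stationarity, mixing, or overlap condition is placed on the policy.

### 3.2 Lower Bound

For a dyadic cube $Q$, let $X^\circ$ be uniform on $Q^\circ$ and independent of $\Pi$. We measure how visible an extra site is by

$$t(Q)=\sup_\psi\ \mathbf E\big[\psi((\Pi\cap Q)\cup\{X^\circ\})-\psi(\Pi\cap Q)\big],$$

where $\psi$ ranges over $[0,1]$-valued functions that are nondecreasing under inclusion. We measure the fluctuation of site counts by

$$\sigma(Q)=\inf\Big\{\operatorname{sd}\Big(\sum_{s\in\Pi}\phi(s)\Big):\ \mathbf 1_{Q^\circ}\le\phi\le\mathbf 1_Q\Big\}.$$

Thus $\sigma(Q)$ is at most the standard deviation of $|\Pi\cap Q|$. Let $t_k$ and $\sigma_k$ be the averages of $t(Q)$ and $\sigma(Q)$ over $\mathcal D_k$.

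**Theorem 2.** *For every policy, design, and estimator, there is a $Y\in\mathcal Y$, nondecreasing in $S$, such that*

$$\mathbf P\Big(|\hat\theta-\theta_\Pi|\ge c\sum_{k=j}^L2^{-k\gamma}t_k\Big)\ge\frac14.$$

*Moreover, $t_k\ge 3/(16(1+\sigma_k))$. Consequently,*

$$\operatorname{Risk}(\Pi)\ \ge\ c\sum_{k=j}^L\frac{2^{-k\gamma}}{1+\sigma_k}.\tag{6}$$

The first term of (6) shows that any improvement on $\varepsilon$ is at most a factor $C(1+\sigma_j)$. By Theorem 1, $\operatorname{Risk}(\Pi)\asymp\varepsilon$ whenever $\sigma_j$ is bounded or $t_j$ is bounded away from zero.

**Example 1.** A nonrandom $\Pi$, such as an existing network of facilities, has $\sigma_j=0$. Its minimax rate is therefore $\varepsilon$. The case $\Pi=\varnothing$ extends FL's lower bound, in the present setting, to nonlinear estimators.

**Example 2.** Let the policy be FL's Matérn design. It draws $n$ points from $F$, retains each one whose uniform mark is the smallest within distance $h$, and treats the survivors with a fixed probability $p$. If $nh^d\ge V$, the minimax rate is $\varepsilon$ whatever the radius $h$, with constants that also depend on $p$.

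To see this, suppose first that $h>r/2$. A cube of $\mathcal D_j$ then holds a bounded number of sites, so $\sigma_j\le C$. If $h\le r/2$, let $\psi$ indicate that two sites lie within distance $h$, so that $\psi(\Pi\cap Q)=0$ almost surely. For $Q\in\mathcal D_j$ and $x\in Q^\circ$, the open ball of radius $h/2$ about $x$ lies in $Q$ and holds at most one site. By Jensen's inequality, a point at any given position survives with probability at least $(1+Cnh^d/V)^{-1}$. The ball is therefore occupied with probability at least $cp$, which gives $t_j\ge cp$.

**Remark 1.** By (6), $\sqrt V\operatorname{Risk}(\Pi)\ge cr^{d/2}/(1+\sigma_j)$. The rate $V^{-1/2}$ is thus unattainable whenever the count variance at scale $r$ is $o(r^d)$. Suppressed fluctuations of this kind define hyperuniformity (Torquato and Stillinger, 2003).

### 3.3 Minimax Rates

For a quota policy, let

$$\Phi=\sum_{k=j}^L\frac{2^{-k\gamma}}{\sqrt{1+v_k}}.$$

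Also let $\kappa=\sum_{k=0}^L2^{-k\gamma}m_k^{-1/2}$. This has order $V^{-1/2}$ if $\gamma>d/2$, order $LV^{-1/2}$ if $\gamma=d/2$, and order $V^{-\gamma/d}$ if $\gamma<d/2$.

**Theorem 3.** *Every quota policy satisfies $c\Phi\le\operatorname{Risk}(\Pi)\le C(\Phi+\kappa)$. Let $N$ be its total number of sites. Then*

$$\operatorname{Risk}(\Pi)\asymp\Phi$$

*if $\gamma<d/2$, or if $\gamma>d/2$ and $N\le V$, or if $\gamma=d/2$ and $N\le V/L^2$.*

The constants do not depend on the quotas. In these cases the entire sum in (6) is sharp. Note that $\Phi$ does not involve $n_0,\dots,n_j$. Sites allocated by districts of side at most $r$ therefore do nothing to improve the rate.

**Example 3.** Suppose $\gamma\ne d/2$, and a single tier $\ell$ places $1\le N\le V$ sites in strata of volume $A=2^{\ell d}$. If $\ell\le j$, then $\Phi\asymp\varepsilon$. If $\ell>j$, then $\Phi\asymp(m+N)^{-1/2}+2^{-\ell\gamma}$. Hence

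$$\operatorname{Risk}(\Pi)\asymp\min\big\{V^{-\gamma/(2\gamma+d)},\ N^{-1/2}+A^{-\gamma/d}\big\}.$$

Intermediate rates also arise for policies that have no district boundaries.

**Theorem 4.** *Let $\Pi$ be a perturbed grid, and allow constants to depend also on $K$ and $\alpha$.*

*(a) If $\Pi$ has tail index $0<\alpha<\min\{d,2\}$, then*

$$\operatorname{Risk}(\Pi)\asymp V^{-\frac12+\frac{\alpha}{4\gamma+2d}}+V^{-\gamma/d}.$$

*(b) If $d\le2$ and $\mathbf E\|Z_z-z\|^d\le K$ for all $z$, then $\operatorname{Risk}(\Pi)\asymp\varepsilon$.*

For $d\le2$ and $\gamma\ge d/2$, part (a) produces every exponent strictly between FL's and $1/2$. The exponent meets FL's as $\alpha$ rises to $d$, which is also the tail threshold in Peres and Sly (2014, Theorem 3.1).

## 4 Practical Implementation

For a quota policy, first compute $r$ from $\gamma$ and $V$, and then compute $v_j$. If $v_j>2(\gamma+1)$, run the policy, record which quota produced each site, and use (5). Otherwise use the patch design (3). This rule attains the upper bound in Theorem 3.

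Departing from a balanced policy can be necessary even for consistency. Take the policy with one site per unit cell, and fix an integer $k\ge0$ with $2^k>4\bar\Delta$. For $x\in\mathcal R$, let

$$Y_x(S)=(\sqrt d\,2^k)^{-\gamma}\,\mathbf 1\{|S\cap Q_k(x)|>2^{kd}\},$$

and let $Y_x=0$ elsewhere. These outcomes belong to $\mathcal Y$ and have $\theta_\Pi\ge c$. Yet every outcome observed under the policy is zero.

## 5 Conclusion

FL's rate is the worst case over all policies, and the variability of local site counts limits any improvement on it. For the quota policies and perturbed grids covered by Theorems 3 and 4, that limit is attained.

We have not determined the minimax rate for every policy. For quota policies with $\gamma=d/2$ and $V/L^2<N\le V$, our bounds can differ by a logarithm. For light-tailed grids in three or more dimensions, they leave a polynomial gap.

## A Proofs of Main Results

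### A.1 Theorem 1

Define $\hat\theta^*$ by replacing $\mu(X_Q,\mathbf S)$ with $\mu(X_Q,S_Q)$ in (3). Since $K_Q$ is independent of $(\Pi_Q,X_Q,D_Q)$, we have $\mathbf E\hat\theta^*=\theta_\Pi$. Each summand is bounded by $C/m$. Two summands are independent if the indices of their cubes differ by more than four in some coordinate. Hence $\operatorname{Var}(\hat\theta^*)\le C/m$.

The sets $Q^+$ of the kept cubes are disjoint. For a kept cube, $\mathbf S$ and $S_Q$ therefore agree on $Q^+$, which contains $B(X_Q,r/2)\cap\mathcal R$. By (1), $|\hat\theta-\hat\theta^*|\le Cr^{-\gamma}$. ∎

### A.2 Theorem 2

**Step 1: Potential outcomes.** For each $Q\in\mathcal D_k$ with $k\ge j$, choose $\psi_Q$ attaining at least half the supremum $t(Q)$. Let $a=(1-2^{-\gamma})d^{-\gamma/2}/(2\pi)$. For $x\in\mathcal R$ and $b\in\{0,1\}$, define

$$h_x(S)=a\sum_{k=j}^L2^{-k\gamma}\psi_{Q_k(x)}\big(S\cap Q_k(x)\big),\qquad Y^b_x(S)=\xi_{Q_j(x)}+b\,h_x(S),$$

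where $|\xi_Q|\le1/2$ for $Q\in\mathcal D_j$. Set $Y^b_x=0$ outside $\mathcal R$. These outcomes are nondecreasing in $S$.

Since $0\le h_x\le r^{-\gamma}/(2\pi)$, Assumption 2 holds. If $S$ and $S'$ agree on $B(x,u)$, only terms with $\sqrt d\,2^k>u$ can differ. Their total change is at most $a(u/\sqrt d)^{-\gamma}/(1-2^{-\gamma})\le u^{-\gamma}$, so Assumption 1 holds.

**Step 2: Separation.** The estimand does not depend on $\xi$. It equals zero when $b=0$. Call its value $\theta_1$ when $b=1$.

Adding a site cannot decrease any term of $h_x$. In the $k$th term, we may therefore keep only the events $X\in Q^\circ$ for $Q\in\mathcal D_k$. Once $r>4\bar\Delta$, the ring around such an $X$ lies in $Q$. It follows that

$$\theta_1\ge a\,\underline f\,2^{-d-1}\sum_{k=j}^L2^{-k\gamma}t_k.$$

**Step 3: Indistinguishability.** Draw the $\xi_Q$ independently of each other and of the design, with density $q(u)=2\cos^2(\pi u)$ on $[-1/2,1/2]$. The function $\sqrt q$ is Lipschitz on $\mathbb R$, and its derivative has squared $L^2$ norm $\pi^2$. Hence, for any shift $\delta$,

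$$\int\big(\sqrt{q(u)}-\sqrt{q(u-\delta)}\big)^2\,\mathrm du\le\pi^2\delta^2.$$

The map $x\mapsto h_x(S)$ is constant on each cube of $\mathcal D_j$. Given $(\mathbf S,U)$, the outcomes thus reduce to $m$ independent draws from $q$. Each is shifted by at most $r^{-\gamma}/(2\pi)$ when $b=1$.

Squared Hellinger distance is subadditive over products, and total variation is at most Hellinger distance (Tsybakov, 2009, Section 2.4). The laws of the data under $b=0$ and $b=1$ are therefore within total variation $\sqrt m\,r^{-\gamma}/2\le1/2$. Consequently,

$$\mathbf P_0\big(|\hat\theta|\ge\theta_1/2\big)+\mathbf P_1\big(|\hat\theta-\theta_1|\ge\theta_1/2\big)\ge1/2.$$

Some fixed pair $(b,\xi)$ then has error at least $\theta_1/2$ with probability at least $1/4$.

**Step 4: Counts.** Take $\mathbf 1_{Q^\circ}\le\phi\le\mathbf 1_Q$ and let $W(S)=\sum_{s\in S}\phi(s)$. Suppose $W(\Pi)$ has finite standard deviation $\sigma$. Let $\psi(S)$ be

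$$\frac{W(S)-\mathbf EW(\Pi)+2\sigma}{4\sigma+1}$$

truncated to $[0,1]$. By Chebyshev's inequality, $|W(\Pi)-\mathbf EW(\Pi)|\le2\sigma$ with probability at least $3/4$. On that event, adding $X^\circ$ raises $\psi$ by $1/(4\sigma+1)$ almost surely. Thus $t(Q)\ge3/(16(1+\sigma(Q)))$. Jensen's inequality gives the bound on $t_k$, and (6) follows. ∎

### A.3 Theorem 3

We prove an upper bound that allows additional sites, since Theorem 4 will need them.

**Proposition A.1.** *Suppose $\Pi$ consists of finitely many independent sites, and a specified subfamily forms a quota policy with $v_j>2(\gamma+1)$. Define the probes and $\Phi$ from that subfamily. Then (5) has root mean squared error at most $C(\Phi+\kappa)$ for every $Y\in\mathcal Y$.*

*Proof.* Put $p_\ell=2^{(j-\ell)d}$ and $v=\sum_{\ell\in\mathcal L}n_\ell p_\ell$, so that $P=mv$. Since $\sum_{\ell>j}p_\ell\le1$, tiers outside $\mathcal L$ contribute at most $\gamma+1$ to $v_j$. Hence $v\ge v_j/2\ge1$.

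Tier $\ell$ supplies the fraction $a_\ell=n_\ell p_\ell/v$ of the probes. By Cauchy–Schwarz and the definition of $\Phi$,

$$\sum_{\ell\in\mathcal L}a_\ell n_\ell^{-1/2}\le v^{-1/2},\qquad P^{-1/2}\asymp r^{-\gamma}v^{-1/2}\le C\Phi.\tag{A.1}$$

**Step 1: Decomposing the bias.** The integral in (5) is unbiased for $\mathbf E\mu(X,\Pi)$. To treat the sum, fix $\ell\in\mathcal L$ and $x\in\mathcal R$. Write $n=n_\ell$, $Q_k=Q_k(x)$, and

$$G(S)=f(x)\mu(x,S\cup\{x\}).$$

Let $\Pi^-$ be the policy with the quota of $Q_\ell$ lowered by one. Given a tier-$\ell$ probe at $x$, the other sites have the law of $\Pi^-$. Let $w$ be the weight of that probe. The bias of (5) is then the average of

$$\beta=\mathbf E[wG(\Pi^-)]-\mathbf EG(\Pi)$$

over uniform $x\in\mathcal R$ and over $\ell$ with weights $a_\ell$.

Let $B_i=B(x,2^{i-1})$ for $j\le i<L$, and let $B_L=\mathcal R$. Put $G_i(S)=G(S\cap B_i)$ and $H_i=G_i-G_{i-1}$. Then $H_i$ depends only on $S\cap B_i$, and $|H_i|\le C2^{-i\gamma}$ by (1). We have

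$$\begin{aligned}\beta={}&\big\{\mathbf E[wG_j(\Pi^-)]-\mathbf EG_j(\Pi)\big\}+\mathbf E\big[(w-1)(G-G_j)(\Pi^-)\big]\\&+\sum_{i=j+1}^L\big\{\mathbf EH_i(\Pi^-)-\mathbf EH_i(\Pi)\big\}.\end{aligned}\tag{A.2}$$

**Step 2: Nearby sites.** Apply Lemma B.1(a), conditioning on the sites that do not belong to the quota of $Q_\ell$. The first term of (A.2) becomes

$$\mathbf E\big[G_j(\Pi\setminus\{Z_I\})-G_j(\Pi)\big].$$

The integrand vanishes unless all $n$ sites of that quota lie in $B_j$. In that event $Z_I$ is the farthest of them from $x$. Writing $\rho$ for the largest of the $n$ distances, (1) bounds the integrand in absolute value by $C\rho^{-\gamma}$.

Since $2^\ell\ge2r$, we have $\mathbf P(\rho\le2^{-i}r)\le2^{-in}$ for $i\ge1$. Because $n\ge\gamma+1$, the first term is bounded in absolute value by

$$Cr^{-\gamma}\sum_{i\ge1}2^{(i+1)\gamma-in}\le Cr^{-\gamma}2^{-n}\le Cr^{-\gamma}n^{-1/2}.$$

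The second term of (A.2) obeys the last bound as well, by Lemma B.1(b) and $|G-G_j|\le Cr^{-\gamma}$.

**Step 3: Hiding one site.** For a set $A$ of positive volume, let $\mathbf P_A$ be the law of $\Pi^-$ with one independent uniform point of $A$ added. Then $\mathbf P_{Q_\ell}$ is the law of $\Pi$.

Suppose $k\ge\ell$ and $A\subseteq Q_k$ occupies a fraction $q\ge2^{-d}$ of $Q_k$. We claim that

$$d_{\mathrm{TV}}(\mathbf P_A,\mathbf P_{Q_k})\le\begin{cases}Cn^{-1/2},&k=\ell,\\ C(1+v_{k-1})^{-1/2},&k>\ell.\end{cases}\tag{A.3}$$

Let $T$ count the sites of $\Pi^-$ that have tier at least $k$ and fall in $Q_k$. Condition on which sites these are and on the positions of all other sites of $\Pi^-$. The $T$ sites are then independent and uniform on $Q_k$.

Pool them with the added point and discard their order. The likelihood ratio of the pooled set, under $\mathbf P_A$ relative to $\mathbf P_{Q_k}$, is its number of points in $A$ divided by $q(T+1)$. Under $\mathbf P_{Q_k}$ this ratio has variance $(1-q)/(q(T+1))$. Hence the left side of (A.3) is at most $C\,\mathbf E[(T+1)^{-1}]^{1/2}$.

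If $k=\ell$, then $T+1\ge n$. If $k>\ell$, then $T$ is a sum of independent indicators with mean $2^dv_{k-1}$, so

$$\mathbf E\frac1{T+1}=\int_0^1\mathbf E[u^T]\,\mathrm du\le\int_0^1e^{-(1-u)\mathbf ET}\,\mathrm du\le\frac2{1+v_{k-1}}.$$

This proves (A.3).

**Step 4: Distant sites.** For $j<i<L$, take $k=\max\{\ell,i+1\}$ and $A=Q_k\setminus B_i$. Since $\operatorname{Vol}(B_i)\le2^{id}$, the set $A$ occupies at least half of $Q_k$. Under $\mathbf P_A$ the added point misses $B_i$, so $H_i$ has mean $\mathbf EH_i(\Pi^-)$.

Apply (A.3) to consecutive members of the chain

$$\mathbf P_{Q_\ell},\ \mathbf P_{Q_{\ell+1}},\ \dots,\ \mathbf P_{Q_k},\ \mathbf P_A.$$

This gives

$$|\mathbf EH_i(\Pi^-)-\mathbf EH_i(\Pi)|\le C2^{-i\gamma}\Big(n^{-1/2}+\sum_{k'=j}^i(1+v_{k'})^{-1/2}\Big).$$

The inequality also holds for $i=L$, because $v_L=0$. Sum over $i$ and exchange the order of summation. Together with Step 2, this yields $|\beta|\le C(r^{-\gamma}n^{-1/2}+\Phi)$. By (A.1), the bias of (5) is at most $C\Phi$ in absolute value.

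**Step 5: Variance.** Write

$$\tilde\theta=\int f(x)\mu(x,\Pi)\,\mathrm d\Big(\nu+\sum_{\ell\in\mathcal L}\nu_\ell\Big)-\int\mu(x,\Pi)\,\mathrm dF.$$

Here $\nu$ puts mass $1/P$ at each probe, and $\nu_\ell$ puts mass $(w_i-1)/P$ at each tier-$\ell$ probe. We apply Lemma B.3 to each measure.

For $F$, use base level $0$ and $b_k=\bar f/m_k$. The standard deviation is at most $C\kappa$.

For $\nu$, the number of probes in a cube of $\mathcal D_k$ is a sum of independent indicators with mean $P/m_k$. Use base level $0$ and $b_k=m_k^{-1}+(Pm_k)^{-1/2}$. The standard deviation is at most $C(\kappa+P^{-1/2})$.

For $\nu_\ell$, use base level $\ell$. By Lemma B.1(b) and Minkowski's inequality, we may take

$$b_k=C\,\frac{m_\ell}{m_k}\,\frac{\sqrt{n_\ell p_\ell}}{P},\qquad k\ge\ell.$$

Since $m_\ell n_\ell\le P$, we have $m_\ell^{1/2}b_\ell\le C\sqrt{p_\ell/P}$ and $b_k\le C\sqrt{p_\ell}/m_k$. The standard deviation is at most $C\sqrt{p_\ell}\,(P^{-1/2}+\kappa)$.

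Finally, $\sum_{\ell>j}\sqrt{p_\ell}\le C$. Adding these bounds and using (A.1) gives $\operatorname{sd}(\tilde\theta)\le C(\Phi+\kappa)$. ∎

*Proof of Theorem 3.* Tiers $\ell\le k$ contribute a fixed number of sites to a cube of $\mathcal D_k$. Higher tiers contribute a sum of independent indicators with mean $v_k$. Thus $\sigma_k^2\le v_k$, and (6) gives the lower bound.

If $v_j\le2(\gamma+1)$, then $\Phi\ge c\varepsilon$, and Theorem 1 gives the upper bound. Otherwise Proposition A.1 gives it.

The last term of $\Phi$ is $V^{-\gamma/d}$. The first is at least $c(m+N)^{-1/2}$, because $mv_j\le N$. Since $m\le CV/L^2$, we have $\kappa\le C\Phi$ in each of the three listed cases. ∎

### A.4 Theorem 4

**Lower bounds.** For each $Q\in\mathcal D_k$, choose $\mathbf 1_{Q^\circ}\le\phi_Q\le\mathbf 1_Q$ with Lipschitz constant $C2^{-k}$. By independence,

$$\sigma(Q)^2\le\sum_z\mathbf E\big(\phi_Q(Z_z)-\phi_Q(z)\big)^2.$$

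For each $z$ and each value of $Z_z$, at most two cubes give a nonzero difference. Averaging over $Q$ yields

$$\sigma_k^2\le C2^{kd}\max_z\mathbf E\min\{1,\,4^{-k}\|Z_z-z\|^2\}.\tag{A.4}$$

In part (b), the inequality $\min\{1,u^2\}\le u^d$ gives $\sigma_j\le C$. Theorems 1 and 2 then prove that part.

In part (a), (2) implies $\mathbf P(\|Z_z-z\|>u)\le Cu^{-\alpha}$. Since $\alpha<2$, (A.4) gives $\sigma_j^2\le Cr^{d-\alpha}$. Also $\sigma_L=0$, because the total number of sites is fixed. By (6), the risk is at least a constant times

$$r^{-\gamma-(d-\alpha)/2}+2^{-L\gamma},\tag{A.5}$$

which has the stated order.

**Upper bound in (a).** If $y\in Q_\ell(z)$, then $1+\|y-z\|\le C2^\ell$. By (2), there is therefore a constant $c_1>0$ such that

$$p_z(y)\ge\sum_{\ell=j+1}^Lc_12^{-\ell\alpha}\cdot2^{-\ell d}\mathbf 1\{y\in Q_\ell(z)\}.$$

We can thus generate the policy in two stages. First, independently give each $z$ a label $\Lambda_z$, equal to $\ell\in\{j+1,\dots,L\}$ with probability $c_12^{-\ell\alpha}$ and to $0$ otherwise. Second, draw $Z_z$ uniformly from $Q_\ell(z)$ if $\Lambda_z=\ell>j$, and from the normalized remainder of $p_z$ if $\Lambda_z=0$. Use this procedure as the design.

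Set $n_\ell=\lfloor c_12^{\ell(d-\alpha)}/2\rfloor$ for $\ell>j$, and $n_\ell=0$ otherwise. For $\ell>j$, the number of grid points with label $\ell$ in a cube of $\mathcal D_\ell$ is binomial with mean $c_12^{\ell(d-\alpha)}$. By Chernoff's inequality and a union bound, every such count is at least $n_\ell$, except with probability at most

$$V\exp(-c_1r^{d-\alpha}/8)\le C/V.$$

On the exceptional event, report zero. This contributes at most $C/V$ to the mean squared error.

Otherwise, designate the first $n_\ell$ grid points with label $\ell$ in each cube of $\mathcal D_\ell$ as its quota, and use (5). Given the labels, the sites are independent and include this quota policy. For large $L$ and $j\le k<L$, we have $v_k\ge2^{-d}n_{k+1}\ge c2^{k(d-\alpha)}$. So Proposition A.1 applies conditionally, and $\Phi$ is at most a constant times (A.5).

The conditional estimand is $\mathbf E[W\mid\Lambda]$, where

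$$W=\int\big\{\mu(x,\Pi\cup\{x\})-\mu(x,\Pi)\big\}\,\mathrm dF(x).$$

We have $\mathbf EW=\theta_\Pi$. Lemma B.3, applied without conditioning, gives $\operatorname{sd}(W)\le C\kappa$. Hence $\mathbf E[W\mid\Lambda]$ is within $C\kappa$ of $\theta_\Pi$ in $L^2$, and the total error is at most $C(\Phi+\kappa)$.

Finally, $\kappa\le C(LV^{-1/2}+V^{-\gamma/d})$. Since $\alpha>0$, this is at most a constant times (A.5). ∎

## B Auxiliary Lemmas

### B.1 Weights

**Lemma B.1.** *Fix $\ell>j$, $J\in\mathcal D_\ell$, $x\in J$, and $n\ge2$. Let $Z_1,\dots,Z_n$ be independent and uniform on $J$. Let $w$ be the weight (4) of a probe at $x$ whose quota is completed by $Z_1,\dots,Z_{n-1}$.*

*Choose $I$ uniformly among the indices $i\le n$ with $Z_i\notin B(x,r/2)$. If there are none, let $Z_I$ be the point farthest from $x$. Then:*

*(a) For every bounded $G$, $\ \mathbf E[wG(\{Z_1,\dots,Z_{n-1}\})]=\mathbf E\,G(\{Z_1,\dots,Z_n\}\setminus\{Z_I\})$.*

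*(b) $\mathbf E(w-1)^2\le C2^{(j-\ell)d}/n$.*

*Proof.* Let $p$ be the fraction of $J$ lying in $B(x,r/2)$, and let $q=1-p$. Then $p\le2^{(j-\ell)d}\le1/2$. Define $M$ and $\rho$ from $Z_1,\dots,Z_{n-1}$ as in (4).

(a) Condition on $Z_1,\dots,Z_{n-1}$. If $M\ge1$, then $I=n$ with probability $q/(M+1)$. If $M=0$, then $I=n$ exactly when $\|Z_n-x\|>\rho$, up to a null event. In both cases the conditional probability is $w/n$. By exchangeability, the right side of (a) equals $n\,\mathbf E[\mathbf 1\{I=n\}G(\{Z_1,\dots,Z_{n-1}\})]$, which is the left side.

(b) Let $w_0=nq/(M+1)$. We have $M\sim\mathrm{Bin}(n-1,q)$. For $M'\sim\mathrm{Bin}(n+1,q)$,

$$\frac{\mathbf P(M=a)}{(a+1)^2}\le\frac{2\,\mathbf P(M=a)}{(a+1)(a+2)}=\frac{2\,\mathbf P(M'=a+2)}{n(n+1)q^2}.$$

It follows that

$$\mathbf E(w_0-1)^2\le\frac{2\,\mathbf E(M'-1-nq)^2}{n(n+1)q^2}=\frac{2\{(n+1)pq+p^2\}}{n(n+1)q^2}\le\frac{6p}n.$$

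Also $0\le w-w_0\le np\,\mathbf 1\{M=0\}$. Hence $\mathbf E(w-w_0)^2\le n^2p^{n+1}\le pn^22^{-n}\le Cp/n$. ∎

### B.2 Moments

Let $\Pi$ consist of finitely many independent sites $Z_i$ with arbitrary laws. For a set $A$, let $\mathcal F(A)$ be the $\sigma$-field that records which sites fall in $A$ and where they fall.

Disjoint sets need not have independent $\sigma$-fields. The next lemma shows that this changes variances by at most a constant factor. It is a variance analogue of inequalities such as that of Carlen, Lieb and Loss (2006) for random permutations.

**Lemma B.2.** *If finitely many sets $A_a$ are disjoint and $H_a\in L^2(\mathcal F(A_a))$, then $\operatorname{Var}(\sum_aH_a)\le3\sum_a\operatorname{Var}(H_a)$.*

*Proof.* First consider a single site $Z$ and a centered variable $u=u(Z)$. Let $P_a$ denote conditional expectation given $\mathcal F(A_a)$, and let $p_a=\mathbf P(Z\in A_a)$. If $p_a\le1/2$, Cauchy–Schwarz gives

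$$\|P_au\|_2^2=\mathbf E[u^2;Z\in A_a]+\frac{\mathbf E[u;Z\in A_a]^2}{1-p_a}\le2\,\mathbf E[u^2;Z\in A_a].$$

At most one $a$ has $p_a>1/2$, and $P_a$ is a contraction. Hence $\sum_a\|P_au\|_2^2\le3\|u\|_2^2$.

With several sites, let $P_{a,i}$ be this operator acting on coordinate $i$. By independence, $\mathbf E[\,\cdot\mid\mathcal F(A_a)]=\prod_iP_{a,i}$. Let a centered variable $G$ have Hoeffding decomposition $\sum_{I\ne\varnothing}G_I$. The operators $P_{a,i}$ preserve each Hoeffding subspace, and $G_I$ is centered in coordinate $\min I$ given the others. Therefore

$$\sum_a\big\|\mathbf E[G\mid\mathcal F(A_a)]\big\|_2^2\le\sum_I\sum_a\|P_{a,\min I}\,G_I\|_2^2\le3\|G\|_2^2.$$

Now center each $H_a$ and take $G=\sum_aH_a$. Then

$$\|G\|_2^2=\sum_a\mathbf E\big[H_a\,\mathbf E[G\mid\mathcal F(A_a)]\big]\le\sqrt3\,\|G\|_2\Big(\sum_a\|H_a\|_2^2\Big)^{1/2},$$

which proves the claim. ∎

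**Lemma B.3.** *Let $g(x,S)$ be bounded by $C$ and satisfy (1). Fix a base level $\ell$. Let $\nu$ be a random signed measure on $\mathcal R$ whose restriction to each $Q\in\mathcal D_\ell$ is $\mathcal F(Q)$-measurable. Suppose $\mathbf E[|\nu|(Q)^2]^{1/2}\le b_k$ for all $Q\in\mathcal D_k$ and $k\ge\ell$. Then*

$$\operatorname{sd}\Big(\int g(x,\Pi)\,\mathrm d\nu\Big)\le C\Big(m_\ell^{1/2}b_\ell+\sum_{k=\ell+1}^L2^{-k\gamma}m_k^{1/2}b_k\Big).$$

*Proof.* Let $g_k(x)=g(x,\Pi\cap Q_k(x)^+)$, so that $g_L(x)=g(x,\Pi)$. We have

$$B(x,2^{k-2})\cap\mathcal R\subseteq Q_{k-1}(x)^+\subseteq Q_k(x)^+,$$

and so $|g_k-g_{k-1}|\le C2^{-k\gamma}$.

For $k>\ell$ and $Q\in\mathcal D_k$, the variable $\int_Q(g_k-g_{k-1})\,\mathrm d\nu$ is $\mathcal F(Q^+)$-measurable and has $L^2$ norm at most $C2^{-k\gamma}b_k$. Split $\mathcal D_k$ into at most $3^d$ classes according to the cube indices modulo three. Within each class the sets $Q^+$ are disjoint. Lemma B.2 therefore gives

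$$\operatorname{sd}\Big(\int(g_k-g_{k-1})\,\mathrm d\nu\Big)\le C2^{-k\gamma}m_k^{1/2}b_k.$$

The same argument bounds $\operatorname{sd}(\int g_\ell\,\mathrm d\nu)$ by $Cm_\ell^{1/2}b_\ell$. Adding these bounds proves the lemma. ∎

## References

Carlen, E., E. H. Lieb, and M. Loss (2006). "An Inequality of Hadamard Type for Permanents." *Methods and Applications of Analysis* 13.

Faridani, S., and M. P. Leung (2026). "Designing Spatial Treatments." arXiv:2609.08335.

Faridani, S., and P. Niehaus (2026). "Linear Estimation of Global Average Treatment Effects." arXiv:2209.14181.

Ghosh, S., and Y. Peres (2017). "Rigidity and Tolerance in Point Processes: Gaussian Zeros and Ginibre Eigenvalues." *Duke Mathematical Journal* 166.

Holroyd, A. E., and T. Soo (2013). "Insertion and Deletion Tolerance of Point Processes." *Electronic Journal of Probability* 18.

Kandiros, V., C. Harshaw, and F. Sävje (2026). "A Design-Based Minimax Theory for Network Experiments." arXiv:2608.04909.

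Karwa, V., and E. M. Airoldi (2026). "Minimax Designs and Estimators for Causal Inference under Network Interference." arXiv:2611.08560.

Leung, M. P. (2022). "Rate-Optimal Cluster-Randomized Designs for Spatial Interference." *Annals of Statistics* 50.

Peres, Y., and A. Sly (2014). "Rigidity and Tolerance for Perturbed Lattices." arXiv:1409.4490.

Pollmann, M. (2023). "Causal Inference for Spatial Treatments." arXiv:2011.00373.

Sävje, F., P. M. Aronow, and M. G. Hudgens (2021). "Average Treatment Effects in the Presence of Unknown Interference." *Annals of Statistics* 49.

Torquato, S., and F. H. Stillinger (2003). "Local Density Fluctuations, Hyperuniformity, and Order Metrics." *Physical Review E* 68.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation.* Springer.

Wang, Y., C. Samii, H. Chang, and P. M. Aronow (2023). "Design-Based Inference for Spatial Experiments under Unknown Interference." arXiv:2010.13599.
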